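\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Var}{\mathrm{Var}}

\title{The Price of Not Counting Users\\ in the Segmented Multi-message Shuffle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the segmented shuffle model of differential privacy, each user picks a privacy level from a menu. The framework of Wang et al.\ spends one round counting the users at each level, and then collects data hidden in a blanket of input-independent messages. We determine what the counting round is worth. If users either abstain or participate at level $\epsilon$, the answer is a factor $(\epsilon n)^{1/2}$ in the number of participants, and the exponent is sharp. Every statistical task that the framework solves with $n$ counted participants can be solved in one round with $\tilde O(n\sqrt{\epsilon n})$ uncounted ones. Conversely, for every $\gamma>0$, some task on set-valued data needs $\tilde\Omega(n(\epsilon n)^{1/2-\gamma})$ of them. The lower bound covers every blanket protocol with $\delta\le n^{-4}$, even with unlimited communication and a server that afterwards learns exactly who took part. The upper bound extends to any fixed number of levels. For frequency estimation with $K$ levels the price is much smaller but still unbounded: it is $\log K$, up to a factor $\log\log K$.
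\end{abstract}

\section{Introduction}

Differential privacy (DP \cite{DMNS}) lets a server learn about a population while limiting what it learns about any member. The shuffle model \cite{CSU,EFM} provides it without a trusted curator, by stripping messages of their origin. Many accurate protocols in this model have the same form. Each user sends messages that encode her data, and these are hidden in a \emph{blanket} of messages that depend on no input \cite{GKMPS,LWY}. Secure aggregation with distributed additive noise has this form too.

People differ in how much privacy they want, and some do not want their data used at all. Wang et al.\ \cite{Wang} therefore let each user choose a level from a menu, without the server learning who chose what. The difficulty is that good protocol parameters depend on these choices. Their framework resolves it in two rounds. The first collects the histogram of levels, from which the server chooses a blanket and a randomizer for each level. The second collects the data.

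Is the first round needed? Levels can be sent anonymously along with the data, so the server has the histogram when it decodes in any case. What the first round adds is that the \emph{users} can rely on the histogram before they speak. If the only choice is whether to participate, the histogram is the number of participants, which shuffle protocols are normally given for free. One might expect that guessing this number within a factor of two, at logarithmic cost, is always enough. Deciding the question meets two obstacles:
\begin{itemize}
\item \emph{Protocols need not be stable in the number of users.} A protocol that uses modular arithmetic can work with $n$ participants and fail with slightly more. A general simulation must reproduce the count almost exactly, although users cannot coordinate.
\item \emph{Lower bounds must treat all counts at once.} The usual arguments \cite{BCJM,CU} bound what a protocol can do with a given number of users. Here every given number admits a good protocol, and we must show that no protocol is good for all of them.
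\end{itemize}

In this work we show that the expectation above is false, and find the exact exponent of the loss. Our contributions are the following.
\begin{itemize}
\item We give a black-box way to remove the counting round for any statistical task. If the original protocol uses $n_k$ users at level $E_k$, the new one needs $\tilde O(\prod_k(1+n_kE_k)^{1/2})$ times as many, for any fixed number of levels (Theorem~\ref{thm:upper}).
\item Our main result is that the exponent $1/2$ is optimal, already for the menu $\{0,\epsilon\}$ (Theorem~\ref{thm:main}). For constant $\epsilon$, a task that needs only $n$ counted participants can need $n^{3/2-\gamma}$ uncounted ones. There is no restriction on messages, public randomness or the use of identities.
\item For frequency estimation, the task studied in \cite{Wang}, we give a one-round protocol that loses a factor $O(\log K\log\log K)$ with $K$ levels. We prove that a factor $\Omega(\log K)$ is unavoidable, even for a single bit (Theorem~\ref{thm:freq}).
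\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:pre} sets up the model. Section~\ref{sec:framework} presents the one-round framework, and Section~\ref{sec:sep} proves the matching separation. Section~\ref{sec:freq} treats frequency estimation. Section~\ref{sec:con} concludes.

\section{Related Works}\label{sec:related}

\subsection{Shuffle Model of Differential Privacy}

The term blanket is due to Balle et al.\ \cite{BBGN}. Lower bounds that allow unlimited messages were developed for \emph{robust} protocols, which stay private when many users are dishonest, by Balcer et al.\ \cite{BCJM} and by Cheu and Ullman \cite{CU}. Some restriction of this kind is necessary. Bitansky et al.\ \cite{BEGI} showed that, without collusion, one round of shuffling can compute any function securely. Beimel et al.\ \cite{BHNS} studied the power of a second round, and Zhang et al.\ \cite{Zhang} showed that interaction helps in sparse regression. In those works the early rounds carry information about the data. Ours carries none.

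The closest technique is the hybrid argument of \cite{CU}, which we use to isolate one user. We combine it with an orthogonality bound over coordinates that is familiar from local privacy \cite{DJW}. The new step extracts further cancellation from the \emph{other} users, whose messages a hybrid argument discards as post-processing.

\subsection{Segmented Privacy Preservation}

Jorgensen et al.\ \cite{JYC} obtained personalized privacy by sampling users at different rates. For mean estimation with a trusted curator, good weights are known as a function of all the levels \cite{CMC}, and Cyffers and Ziani \cite{CZ} compare them with a single threshold. Chaudhuri and Courtade \cite{CC} also protect the levels. A curator sees the levels before acting, so our question does not arise in these works. Wang et al.\ \cite{Wang} introduced the two-round framework that we study. We know of no earlier lower bound on the cost of removing its first round, and no earlier general method for removing it.

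\section{Preliminaries}\label{sec:pre}

Table~\ref{tab} lists the main notation. Logarithms are natural unless a base is shown.

\begin{table}[h]
\centering
\caption{Notation.}\label{tab}
\begin{tabular}{c|l}
\hline
$N$ & the number of users, including those who abstain\\
$E_1<\dots<E_K$ & the positive privacy levels, all at most $1$\\
$m=(m_1,\dots,m_K)$ & the histogram of levels\\
$\X,\ x^\circ$ & the finite data domain, and a fixed element of it\\
$\alpha*\beta$ & the law of the union of independent multisets, extended bilinearly\\
$\ee(t)$ & $\exp(2\pi\sqrt{-1}\,t)$\\
\hline
\end{tabular}
\end{table}

\subsection{Differential Privacy and Its Segmented Version}

Two laws $\alpha,\beta$ are \emph{$(\epsilon,\delta)$-indistinguishable} if $\alpha(A)\le e^\epsilon\beta(A)+\delta$ and $\beta(A)\le e^\epsilon\alpha(A)+\delta$ for all events $A$. Their total variation distance is then at most $\epsilon+\delta$.

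User $i$ holds $x_i\in\X$ and chooses $k_i\in\{0,\dots,K\}$. Level $0$ means that she abstains and her data is not used. Otherwise she is \emph{active}. Segmented DP \cite{Wang} asks that changing $x_i$ leave the server's view $(E_{k_i},\delta)$-indistinguishable.

\begin{lemma}[Advanced composition {\cite[Theorem 3.20]{DR}}]\label{lem:comp}
If $\alpha_t,\beta_t$ are $(\epsilon_0,\delta_0)$-indistinguishable for each $t\in[T]$, then for every $\delta'\in(0,1)$ their products are indistinguishable with parameters
\[\bigl(\epsilon_0\sqrt{2T\log(1/\delta')}+T\epsilon_0(e^{\epsilon_0}-1),\ \ T\delta_0+\delta'\bigr).\]
\end{lemma}

\subsection{The Shuffle Model with Blanket Messages}

\begin{definition}[Blanket protocol]
A blanket protocol consists of a law $B$ on finite multisets over a countable alphabet, such a law $R_{i,k}(x)$ for each user $i$, level $k\ge1$ and input $x$, and an analyzer. The analyzer receives the histogram $m$ and the union of independent draws from $B$ and from $R_{i,k_i}(x_i)$ for all active $i$. All components may depend on public coins.

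The protocol is \emph{$\delta$-private} if $B*R_{i,k}(x)$ and $B*R_{i,k}(x')$ are $(E_k,\delta)$-indistinguishable for all $i,k,x,x'$ and all values of the coins. It is \emph{symmetric} if $R_{i,k}=R_k$ does not depend on $i$.
\end{definition}

A $\delta$-private protocol satisfies segmented DP, because adding the other users' messages is post-processing. This is how privacy is certified in \cite[Lemma 2]{Wang}, whose second round is a symmetric blanket protocol.

\begin{definition}[Statistical task]
A task is a family of distributions $P$ on $\X$, each with a set of correct answers. A protocol \emph{succeeds at $m$ with probability $p$} if, for every assignment of levels with histogram $m$ and every $P$ in the family, it answers correctly with probability at least $p$ on i.i.d.\ data from $P$.
\end{definition}

Blanket protocols can compute noisy modular sums. The proof uses noise that cancels in the sum, an idea taken from \cite{GKMPS}.

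\begin{lemma}[Modular sums]\label{lem:mod}
Let $a_k:\X\to\{0,\dots,Q-1\}^d$, and let $G$ be a random vector of nonnegative integers. Suppose that the residues of $G+a_k(x)$ and $G+a_k(x')$ modulo $Q$ are $(E_k,\delta/2)$-indistinguishable for all $k,x,x'$, where $\delta>0$. Then a symmetric $\delta$-private blanket protocol computes $G+\sum_{i\text{ active}}a_{k_i}(x_i)$ modulo $Q$.
\end{lemma}
\begin{proof}
Identify a vector with a multiset over $[d]$. A user sends $a_k(x)$. The blanket is $G+QG'$, where $G'$ has independent Poisson coordinates of mean $\Lambda'$. A fixed shift changes the law of $G'$ by $o(1)$ in total variation as $\Lambda'\to\infty$. So $G+a+QG'$ is within $o(1)$ of $((G+a)\bmod Q)+QG'$, for each of the finitely many $a$. The latter is a post-processing of the residue. Take $\Lambda'$ large.
\end{proof}

\subsection{Weighted Norms}

For a complex measure $\nu$ and a probability measure $\pi$ on a countable set, let $\|\nu\|_1=\sum_y|\nu(y)|$ and $\|\nu\|_\pi^2=\sum_y|\nu(y)|^2/\pi(y)$, with $0/0=0$.

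\begin{lemma}\label{lem:norm}
The following hold.
\begin{itemize}
\item[(i)] $\|\nu\|_1\le\|\nu\|_\pi$.
\item[(ii)] $\|\nu\cK\|_{\pi\cK}\le\|\nu\|_\pi$ for every Markov kernel $\cK$.
\item[(iii)] If $\nu=\int_0^1\nu_U\,dU$ and $\pi=\int_0^1\pi_U\,dU$, then $\|\nu\|_\pi^2\le\int_0^1\|\nu_U\|_{\pi_U}^2dU$.
\item[(iv)] If $\|\pi-\pi'\|_1\le\tau$, then $\nu=\nu'+\nu''$ with $\|\nu'\|_{\pi'}\le\sqrt2\,\|\nu\|_\pi$ and $\|\nu''\|_1\le\sqrt{2\tau}\,\|\nu\|_\pi$.
\end{itemize}
\end{lemma}
\begin{proof}
Parts (i)--(iii) are the Cauchy--Schwarz inequality. For (iv), let $\nu''$ be the restriction of $\nu$ to $A=\{\pi>2\pi'\}$. On $A$ we have $\pi\le2(\pi-\pi')$, so $\pi(A)\le2\tau$, and Cauchy--Schwarz bounds $\|\nu''\|_1$. Off $A$ we have $\pi'\ge\pi/2$.
\end{proof}

\section{A One-round Multi-message Shuffle DP Framework}\label{sec:framework}

\subsection{Trust Model}

As in \cite{Wang}, the parties follow the protocol and do not collude. Each user sends her level as an anonymous message, which gives the server the histogram. Any one user can draw the blanket. If $B$ is infinitely divisible, the $N$ users can instead draw equal shares. All blankets that we construct have this property, provided that the one given to Theorem~\ref{thm:upper} has it.

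\subsection{Design Goals}

With a counting round, a different protocol can be used for each histogram. Without it, a single protocol must serve them all. Suppose that a symmetric protocol $(B,R_1,\dots,R_K)$ succeeds at one histogram $n=(n_1,\dots,n_K)$. We want a protocol with the same privacy levels that succeeds at every $m\ge\rho n$ (coordinatewise), with $\rho$ as small as possible.

\subsection{Overall Procedures}

We run many trials with random sampling rates and use one whose counts happen to be right. Since these counts are visible, we add dummy participants to preserve amplification by sampling. Feldman et al.\ \cite{FMT} use dummies for a similar purpose.

Fix $\gamma\in(0,1)$ and put $w_k=\gamma/(10KE_k)$. Call level $k$ \emph{large} if $n_k\ge3w_k$. Only large levels send data.

\medskip\noindent\textbf{Step 1: Choosing the trials.} Consider each vector $(\lambda_k)_{k\text{ large}}$ of powers of two in $[1/N,8/\rho]$. For each such vector create
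\[J=\Bigl\lceil\log(4/\gamma)\prod_{k\text{ large}}(64n_k/w_k)\Bigr\rceil\]
trials. In each trial, public coins choose independent rates $\eta_k$, uniform on $[0,\lambda_k]$.

\medskip\noindent\textbf{Step 2: Sending messages.} A user of level $k$ joins each trial independently with probability $\eta_k$. If she joins, she sends a fresh draw from $R_k(x_i)$ and a token $k$. The blanket of the trial consists of a draw from $B$ and, for each large $k$, the messages of $Z_k$ dummy participants of level $k$ with input $x^\circ$. Here $Z_k$ is geometric on $\{0,1,\dots\}$ with mean $w_k$. All messages are tagged with the trial.

\medskip\noindent\textbf{Step 3: Selecting a trial.} The server looks at the $J$ trials with $4n_k/m_k\le\lambda_k<8n_k/m_k$ for all large $k$. It takes the first one in which every token count lies in $[n_k-w_k,n_k]$. It adds dummies until every level $k\in[K]$ has exactly $n_k$ participants, and runs the original analyzer.

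\subsection{Privacy and Utility Guarantees}

\begin{theorem}[Removing the counting round]\label{thm:upper}
Let a symmetric $\delta$-private blanket protocol succeed at $n$ with probability $p$, where $0<\delta\le\min(E_1,1/2)$. For $N\ge2$ and a sufficiently large constant $C_{K,\gamma}$, put
\[\rho=C_{K,\gamma}\Bigl(\log^KN\cdot\log(1/\delta)\cdot\prod_{k=1}^K(1+n_kE_k)\Bigr)^{1/2}.\]
Then the protocol above is $\rho\delta$-private, and it succeeds with probability $p-\gamma$ at every histogram $m\ge\rho n$ of at most $N$ users.
\end{theorem}
\begin{proof}
\emph{Privacy.} Fix a trial and a large level $k$. Let $B'$ be the law of the trial's blanket. Let $G_x$ be its law after one more participant of level $k$, with input $x$, is added. Any two $G_x$ are $(E_k,\delta)$-indistinguishable. Put $\vartheta=w_k/(1+w_k)\ge\gamma/(11K)$. Since $\Pr[Z_k=z+1]=\vartheta\Pr[Z_k=z]$, we have $B'\ge\vartheta G_{x^\circ}$.

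The law of the blanket together with one user's messages is $H_x=(1-\eta_k)B'+\eta_kG_x$, where $\eta_k\le8/\rho\le1/2$. On every event,
\[H_x-H_{x'}\le\eta_k(2E_kG_{x'}+\delta),\qquad G_{x'}\le3G_{x^\circ}+\delta\le(6/\vartheta)H_{x'}+\delta.\]
So $H_x$ and $H_{x'}$ are $(96E_k/(\vartheta\rho),\,24\delta/\rho)$-indistinguishable. There are $T\le J(\log_2N)^K$ trials, and $\rho$ exceeds $\sqrt{T\log(1/\delta)}$ by as large a constant factor as we wish. Lemma~\ref{lem:comp} with $\delta'=\delta$ gives the level $E_k$, with second parameter $24T\delta/\rho+\delta\le\rho\delta$.

\emph{Utility.} Consider one of the $J$ trials of Step 3. Let $L_k$ be its number of real participants of level $k$, and put $u=1/(\lambda_k(m_k+1))\ge1/(16n_k)$. Integrating the binomial law over $\eta_k$ gives
\[\Pr[L_k=l]=u\cdot\Pr[\mathrm{Beta}(l+1,m_k-l+1)\le\lambda_k].\]
For $0\le l\le n_k$ this Beta variable has mean at most $\lambda_k/2$, so $\Pr[L_k=l]\in[u/2,u]$.

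Each integer $t\in[n_k-w_k,n_k]$ is at least $2w_k$, so $\Pr[Z_k\le t]\ge1/2$. It follows that
\[\Pr[L_k+Z_k=t]\ge u/4,\qquad \E[Z_k\mid L_k+Z_k=t]\le2\,\E[Z_k\mid Z_k\le t]\le2w_k.\]
There are at least $w_k$ such integers, and levels and trials are independent. Hence the server finds a trial except with probability $\gamma/4$.

The selection is independent of the data and of the draws from $B$ and $R_k$. So the analyzer sees an ordinary run at $n$ in which some inputs were replaced by $x^\circ$. At each level, large or not, the expected number replaced is at most $3w_k$. Each replacement costs at most $E_k+\delta\le2E_k$ in total variation. The total loss is at most $\gamma/4+\sum_k6w_kE_k<\gamma$.
\end{proof}

\section{A Matching Separation for Set-valued Data Analyses}\label{sec:sep}

In this section $K=1$ and $E_1=\epsilon$, so a histogram is just the number $m$ of active users. Fix $\gamma\in(0,1/2)$ and a positive integer $D$ with $5/(2D+6)<\gamma$. Given $n\ge2$, $\epsilon\in(0,1]$ and $\delta\in(0,n^{-4}]$, put
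\[F=\frac{\epsilon n}{\sqrt{\log(1/\delta)}},\qquad b=\lfloor(c_0F)^{1/(D+3)}\rfloor,\qquad\omega=b^{D+2},\qquad s=n^6,\]
where $c_0$ is a small absolute constant. Note that $b^D\le F\le n$.

Each user holds $s$ items, one from each of $s$ blocks. The items of a block are the multiples of $b^{-D}$ in $[0,2]$, so a record is a vector in $[0,2]^s$. For any distribution $P$ on records, let $\mu_j$ be the mean of block $j$ and let $z_j=\ee(\omega\mu_j)$. Thus $z_j$ encodes the low-order digits of $\mu_j$. Call block $j$ \emph{quiet} if its variance is at most $3b^{-D-1}$.

The \emph{phase task} is to predict these digits better than chance. An answer consists of complex numbers $\hat z_1,\dots,\hat z_s$ of modulus at most $1$. It is correct if fewer than $s/3$ blocks are quiet, or if
\[Z:=\sum_{j\text{ quiet}}\mathrm{Re}\bigl(\overline{\hat z_j}\,z_j\bigr)\ge10\sqrt s.\]

\begin{theorem}[The price of not counting]\label{thm:main}
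Let $F$ exceed a constant depending only on $\gamma$, and put $\rho=F^{1/2-\gamma}/\sqrt{\log(1/\delta)}$. The following hold for the phase task.
\begin{itemize}
\item[(a)] For each $m\ge n$, some symmetric $\delta$-private blanket protocol succeeds at $m$ with probability $0.98$.
\item[(b)] Let $N\ge M:=\lceil3\rho n\rceil$. No $n^{-4}$-private blanket protocol succeeds with probability $0.1$ at every $m\in[\rho n,M]$. This holds even if the analyzer is told the set of active users.
\end{itemize}
\end{theorem}

Take $\delta=n^{-5}$ and $N$ polynomial in $n$. Then the protocol of Theorem~\ref{thm:upper} falls within the scope of (b), and the two theorems match up to $(\epsilon n)^\gamma$ and logarithmic factors.

Part (b) also covers one-round protocols that stay private when only half of the users are honest, if $N\ge2M+2$. Let a fixed half abstain, and take their messages as $B$. The analyzer can simulate the messages of all other abstainers.

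\subsection{A Protocol for a Known Count}

We use modular sums with almost uniform noise, as in private distinct counting \cite{BCJM}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $Q=100m$ and $\beta=200/\sqrt s\le0.01$. User $i$ contributes $a_{ij}=\lfloor Q\omega x_{ij}/m\rfloor$ to coordinate $j$. The noise coordinates $G_j$ are independent Poisson variables of mean $\Lambda$. Their law $h$ modulo $Q$ has Fourier coefficients $\hat h(l)=\E\,\ee(lG_j/Q)$, of modulus $\exp(-2\Lambda\sin^2(\pi l/Q))$. Choose $\Lambda$ so that $|\hat h(1)|=\beta$.

\emph{Privacy.} For $2\le l\le Q/2$ we have $\sin^2(\pi l/Q)/\sin^2(\pi/Q)\ge4l^2/\pi^2\ge(l+1)/2$. Hence $|\hat h(\pm l)|\le\beta^{(l+1)/2}$ for $1\le l\le Q/2$. Fourier inversion gives
\[|Qh(t)-1|\le3\beta,\qquad|Qh(t+a)-Qh(t)|\le16\beta|a|/Q.\]
Changing one record shifts each coordinate by at most $2Q\omega/m$. So each coordinate is $(34\beta\omega/n,0)$-indistinguishable. Since $\beta\sqrt s=200$ and $\omega\le c_0F$, Lemma~\ref{lem:comp} makes the whole vector $(\epsilon,\delta/2)$-indistinguishable when $c_0$ is small. Now apply Lemma~\ref{lem:mod}.

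\emph{Utility.} From the noisy sum $Y_j$, output $\hat z_j=\ee(Y_j/Q)\,\beta/\hat h(1)$. Suppose that at least $s/3$ blocks are quiet, and let $\bar x_j$ be the sample mean. For a quiet block,
\[\E\bigl[1-\cos2\pi\omega(\bar x_j-\mu_j)\bigr]\le6\pi^2b^{D+3}/m\le1/200.\]
So with probability $0.99$ these cosines have average at least $1/2$ over the quiet blocks. Fix such data. The $\hat z_j$ are then independent, with means $\beta\,\ee(\sum_ia_{ij}/Q)$, and $|\sum_ia_{ij}/Q-\omega\bar x_j|\le0.01$. Therefore $\E Z\ge0.43\beta s/3\ge28\sqrt s$ and $\Var Z\le s$. By Chebyshev's inequality, $\Pr[Z<10\sqrt s]<0.01$.
\end{proof}

Replacing $m$ by an estimate $\hat m\ge n$ changes the phases by $O(\epsilon|\hat m-m|/b)$. So a differentially private count, with error $O(1/\epsilon)$, serves equally well.

\subsection{Hard Instances}

In a hard block almost everyone holds the same value, and a few users hold truncations of it. The rare users must be counted with a weight that depends on a digit they do not see. If the total is known, the majority supplies this weight, since the rare users are exactly the ones missing from it. If the total is unknown, we show that each of the $D$ digits costs a factor of order $\sqrt b$.

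Consider the $b$-ary tree of depth $D$. A node $v=(c_1,\dots,c_\ell)$, with digits in $\{0,\dots,b-1\}$, has value $\phi(v)=\sum_{h\le\ell}c_hb^{-h}$. A \emph{label} is a pair $w=(v,y)$ with $y\in\{0,1\}$, and it stands for the item $\phi(v)+y$. Fix a $C^\infty$ probability density $\chi$ supported in $[1/3,2/3]$.

We take $P=P_1\otimes\dots\otimes P_s$, where the label distributions $P_j$ are drawn independently. Each is of one of the following two kinds, with equal probability.
\begin{itemize}
\item A \emph{decoy} block has the fixed distribution $P^\circ$. It picks a uniform depth in $\{0,\dots,D\}$, a uniform node of that depth, and an independent uniform bit $y$.
\item A \emph{signal} block has independent parameters: a uniform leaf $\theta=(c_1,\dots,c_D)$, a uniform bit $\kappa$, and $u_0,\dots,u_{D-1}\sim\chi$. Let $v_0,\dots,v_D=\theta$ be the path from the root to $\theta$. The block picks $v_\ell$ with probability $p_\ell=u_\ell b^{\ell-D-1}$ for $\ell<D$, and $\theta$ with the remaining probability $p_D$. Independently, $y=1$ with probability $\kappa/(2\omega)$.
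\end{itemize}
A decoy has variance at least $1/4$. A signal block has variance at most $\sum_{\ell<D}p_\ell b^{-2\ell}+1/(2\omega)\le3b^{-D-1}$. So the quiet blocks are exactly the signal blocks.

Write $\phi(\theta)-\phi(v_\ell)=b^{-\ell-1}(c_{\ell+1}+\xi_\ell)$, where $\xi_\ell\in[0,1)$ depends only on $\theta$. Since $\omega\phi(\theta)$ is an integer, a signal block has
\begin{equation}\label{eq:z}
z_j=(-1)^\kappa\prod_{\ell<D}\ee\bigl(-u_\ell(c_{\ell+1}+\xi_\ell)\bigr).
\end{equation}

Finally, draw a single $u_D\sim\chi$ independently of $P$, and put $q=1/2+u_D/b$. Each of the first $M$ users is active independently with probability $q$, and all others abstain. The analyzer sees the \emph{state} $(S,Y)$, consisting of the active set and the multiset of messages.

We bound the average success probability on these instances, so we may fix the public coins and the analyzer's coins. Write $R_i=R_{i,1}$ and $\delta'=n^{-4}$. Below, $C$ denotes constants that depend only on $D$.

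\subsection{Influence of a Single Block}

Let $\pi_i=B*R_i(x^\circ)$. Clipping $B*R_i(x)$ pointwise to $[e^{-\epsilon}\pi_i,e^\epsilon\pi_i]$ gives
\begin{equation}\label{eq:clip}
B*R_i(x)=(1+g_{i,x})\pi_i+e_{i,x},\qquad|g_{i,x}|\le2\epsilon,\quad\|e_{i,x}\|_1\le2\delta'.
\end{equation}
Fix a block $j$ and the other distributions $P_{-j}$. Let $r_{i,w}$ and $g_{i,w}$ be the averages of $R_i(x)$ and $g_{i,x}$ when block $j$ has label $w$ and the other blocks follow $P_{-j}$. Put $r_i^\circ=\E_{w\sim P^\circ}r_{i,w}$, and define
\[V_{ij}=\E_{Y\sim\pi_i}\Var_{w\sim P^\circ}\,g_{i,w}(Y),\qquad V_j=\frac1M\sum_{i\le M}V_{ij},\qquad\tau_j=\sum_{i\le M}\max_w\|B*(r_{i,w}-r_i^\circ)\|_1.\]
These quantities depend only on $P_{-j}$.

\begin{lemma}\label{lem:influence}
For uniform $j\in[s]$, we have $\E V_j\le8\epsilon^2/s$ and $\E\tau_j\le Cb^{-D}$.
\end{lemma}
\begin{proof}
For a function $f$ of independent labels, the variables $\E[f\mid w_j]-\E f$ are orthogonal projections of $f$, so $\sum_j\Var\,\E[f\mid w_j]\le\Var f$. Apply this under $P$ to $x\mapsto g_{i,x}(Y)$. It gives $\sum_{j\text{ decoy}}V_{ij}\le4\epsilon^2$. Block $j$ is a decoy with probability $1/2$, independently of $V_{ij}$. This proves the first bound.

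Every label has mass at least $1/(2(D+1)b^D)$ under $P^\circ$. By \eqref{eq:clip} and Cauchy--Schwarz, $\tau_j\le M(C\sqrt{b^DV_j}+4\delta')$. Since $M\le4n^{3/2}$, $b^D\le n$ and $s=n^6$, we get $\E\tau_j\le C/n\le Cb^{-D}$.
\end{proof}

\subsection{Cancellation along the Tree}

Define a complex measure on states by
\[\Delta_j=\E\bigl[z_j\cdot\mathrm{Law}(S,Y\mid q,P)\ \big|\ P_{-j},\ j\text{ is a signal block}\bigr].\]
Its norm bounds the correlation of $z_j$ with any function of the state of modulus at most $1$. A hybrid argument alone gives a bound of order $(M/\omega)\sqrt{V_j}$. The next lemma gains the factor $b^{-D/2}$.

\begin{lemma}\label{lem:tree}
For $b\ge C$,
\[\|\Delta_j\|_1\le C\,\frac M\omega\Bigl(\sqrt{V_j}\,\bigl(b^{-D/2}+\sqrt{\tau_j}\bigr)+\delta'\Bigr).\]
\end{lemma}
\begin{proof}
\emph{Step 1: Isolating one user.} Given $\theta$, $\kappa$ and $u=(u_0,\dots,u_D)$, the users are independent. User $i$ is active with node $v_h$ with probability $t_h=qp_h$, and then her messages have law
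\[r^\kappa_{i,v_h}=r_{i,(v_h,0)}+\frac\kappa{2\omega}\bigl(r_{i,(v_h,1)}-r_{i,(v_h,0)}\bigr).\]
By \eqref{eq:z}, averaging over $\kappa$ gives half the difference between the laws for $\kappa=0$ and $\kappa=1$. Switching $\kappa$ for one user at a time, we obtain
\[\Delta_j=-\frac1{4\omega}\sum_{i\le M}\sum_{h=0}^D\Delta^{ih},\qquad
\Delta^{ih}=\E_{\theta,u}\Bigl[t_h\prod_{\ell<D}\ee\bigl(-u_\ell(c_{\ell+1}+\xi_\ell)\bigr)\ \zeta_\theta*O_{\theta,u}\Bigr].\]
Here $\zeta_\theta=B*(r_{i,(v_h,1)}-r_{i,(v_h,0)})$, regarded as a measure on states with $S=\{i\}$. The law $O_{\theta,u}$ describes the participation and messages of the other users, where users $i'<i$ use $r^1$ and users $i'>i$ use $r^0$. Fix $i$ and $h$. Since $\sum_i\sqrt{V_{ij}}\le M\sqrt{V_j}$, it suffices to prove
\begin{equation}\label{eq:goal}
\|\Delta^{ih}\|_1\le C\Bigl(\sqrt{V_{ij}}\,\bigl(b^{-D/2}+\sqrt{\tau_j}\bigr)+\delta'\Bigr).
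\end{equation}

\emph{Step 2: Adding the other users in stages.} Generate $O_{\theta,u}$ in stages $\ell=D,\dots,0$. At stage $\ell$, each user in $[M]\setminus S$ joins $S$ independently with probability $\lambda_\ell=t_\ell/(1-\sum_{l>\ell}t_l)$, and sends her messages for the node $v_\ell$. Her overall probability of joining at stage $\ell$ is then $t_\ell$, as required.

Define $U_0,\dots,U_D$ by $\lambda_D=1/2+U_D/b$ and $\lambda_\ell=U_\ell b^{\ell-D-1}$ for $\ell<D$. Stage $\ell$ is a Markov kernel $\cK_{v_\ell}(U_\ell)$ on states. It is defined for all $U_\ell\in[0,1]$, and it depends on $\theta$ only through $v_\ell$. Explicitly,
\[U_D=u_D-q\sum_{\ell<D}u_\ell b^{\ell-D},\qquad U_\ell=\frac{q\,u_\ell}{1-q+\sum_{l\le\ell}t_l}\quad(\ell<D).\]
These are rational functions of $(u,1/b)$ with no poles on $[0,1]^{D+1}\times[0,1/4]$, and they reduce to $U=u$ at $1/b=0$. So $b(U-u)$ has derivatives of each fixed order bounded uniformly in $b$.

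For large $b$, the map $u\mapsto U$ is therefore a diffeomorphism of the cube onto its image. The function $b(U-u)$ also has uniformly bounded derivatives in $U$. So does the density of $U$, which is smooth and supported in $[1/4,3/4]^{D+1}$. This is where the unknown count is used: with a fixed number of active users, the stages could not be varied freely.

\emph{Step 3: Separating the variables.} We now have
\[\Delta^{ih}=\E_\theta\int_{[0,1]^{D+1}}\Psi_\theta(U)\prod_{\ell<D}\ee(-c_{\ell+1}U_\ell)\ \zeta_\theta\,\cK_{v_D}(U_D)\cdots\cK_{v_0}(U_0)\,dU,\]
where $\Psi_\theta$ is the density of $U$ multiplied by
\[t_h\prod_{\ell<D}\ee\bigl(c_{\ell+1}(U_\ell-u_\ell)-u_\ell\xi_\ell\bigr).\]
Since $c_{\ell+1}<b$, the derivatives of $\Psi_\theta$ up to order $D+2$ are bounded by $C$. It vanishes near the boundary of the cube. So its Fourier coefficient at $f\in\mathbb Z^{D+1}$ has modulus at most $C(1+\|f\|_\infty)^{-D-2}$, uniformly in $\theta$. These bounds are summable. It thus suffices to prove \eqref{eq:goal} with $\Psi_\theta(U)$ replaced by $a_\theta\,\ee(f\cdot U)$, for any fixed $f$ and any $|a_\theta|\le1$.

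The resulting measure is $\nu_{\rm root}$ in the following recursion, where $U$ is now a scalar. For a leaf $\theta$, and for a node $v$ of depth $\ell<D$ with children $vc$,
\[\nu_\theta=a_\theta\int_0^1\ee(f_DU)\,\zeta_\theta\,\cK_\theta(U)\,dU,\qquad
\nu_v=\int_0^1\ee(f_\ell U)\Bigl(\frac1b\sum_{c=0}^{b-1}\ee(-cU)\,\nu_{vc}\Bigr)\cK_v(U)\,dU.\]

\emph{Step 4: A common reference measure.} Let $\cK_\ell^\circ(U)$ be the kernel of stage $\ell$ in which every joining user $i'$ sends $r^\circ_{i'}$. Let $\pi^{(D+1)}$ be $\pi_i$ with $S=\{i\}$, and put $\pi^{(\ell)}=\int_0^1\pi^{(\ell+1)}\cK^\circ_\ell(U)\,dU$. For every node $v$ of depth $\ell$,
\begin{equation}\label{eq:close}
\|\pi^{(\ell+1)}\cK_v(U)-\pi^{(\ell+1)}\cK_\ell^\circ(U)\|_1\le\tau_j.
\end{equation}
To see this, condition on $S$ and on the set of joining users, whose joint law is the same on both sides. The law of $Y$ then has $B$ as a convolution factor. Replace the message laws of the joining users one at a time. Each $r^\kappa_{i',v}$ is a mixture of laws $r_{i',w}$, so user $i'$ costs at most $\max_w\|B*(r_{i',w}-r^\circ_{i'})\|_1$.

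\emph{Step 5: Gaining at each digit.} We construct decompositions $\nu_v=\nu_v'+\nu_v''$ and track
\[A_\ell^2=\E_v\|\nu_v'\|^2_{\pi^{(\ell)}},\qquad e_\ell=\E_v\|\nu_v''\|_1,\]
where $v$ is uniform at depth $\ell$.

By \eqref{eq:clip}, $\zeta_\theta$ differs from $\zeta'_\theta=(g_{i,(v_h,1)}-g_{i,(v_h,0)})\pi_i$ by at most $4\delta'$ in $\|\cdot\|_1$. The decoy distribution chooses depth $h$ with probability $1/(D+1)$, so
\[A^2:=\E_\theta\|\zeta_\theta'\|^2_{\pi^{(D+1)}}\le4(D+1)V_{ij}.\]
For each $U$, apply Lemma~\ref{lem:norm}(ii) to $\zeta'_\theta\cK_\theta(U)$, and change the reference measure by (iv) and \eqref{eq:close}. Then integrate over $U$ using (iii). Markov kernels do not increase $\|\cdot\|_1$. This yields $A_D\le\sqrt2A$ and $e_D\le4\delta'+\sqrt{2\tau_j}\,A$.

For a node $v$ of depth $\ell<D$, Parseval's identity gives
\[\int_0^1\Bigl\|\frac1b\sum_c\ee(-cU)\,\nu'_{vc}\Bigr\|^2_{\pi^{(\ell+1)}}dU=\frac1b\,\E_c\|\nu'_{vc}\|^2_{\pi^{(\ell+1)}}.\]
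Applying the same three parts of Lemma~\ref{lem:norm} to the measure inside the norm gives
\[A_\ell\le\sqrt{2/b}\,A_{\ell+1},\qquad e_\ell\le e_{\ell+1}+\sqrt{2\tau_j/b}\,A_{\ell+1}.\]
By part (i), $\|\nu_{\rm root}\|_1\le A_0+e_0\le CA(b^{-D/2}+\sqrt{\tau_j})+4\delta'$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Since $\epsilon n\ge b^D$, we have $\delta'\le\epsilon b^{-D/2}/\sqrt s$. Also $M\epsilon\le4F^{3/2-\gamma}$. Lemmas~\ref{lem:influence} and~\ref{lem:tree}, with Cauchy--Schwarz, give
\[\sum_j\E\|\Delta_j\|_1\le C\,\frac{M\epsilon}{\omega\,b^{D/2}}\sqrt s\le C\,F^{\frac5{2D+6}-\gamma}\sqrt s\le\sqrt s\]
for large $F$.

We turn this into a bound on the success probability by a leave-one-out argument, as in Stein's method. Write $Z=\sum_jZ_j$, with $Z_j=0$ for decoys, so that $|Z_j|\le1$. Let $\psi(t)$ be $t/(10\sqrt s)$ clipped to $[0,1]$. Given $P_{-j}$, the quantity $\overline{\hat z_j}\,\psi(Z-Z_j)$ is a function of the state of modulus at most $1$. Block $j$ is a signal block with probability $1/2$, so $\E[Z_j\psi(Z-Z_j)]\le\frac12\E\|\Delta_j\|_1$. Therefore
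\[10\sqrt s\,\Pr[Z\ge10\sqrt s]\le\E[Z\psi(Z)]\le\sum_j\E[Z_j\psi(Z-Z_j)]+\frac{s}{10\sqrt s}\le0.6\sqrt s.\]

For large $F$, the probability that fewer than $s/3$ blocks are quiet is at most $0.01$, and so is the probability that $|S|<M/3$. Conditioned on $|S|\ge M/3\ge\rho n$, the answer is thus correct with probability at most $0.07/0.99<0.1$. The same holds for some fixed $P$ and some fixed $S$ of that size.
\end{proof}

\section{Frequency Estimation}\label{sec:freq}

We return to the task of \cite{Wang}. Each user holds $s$ of $d$ items, written as $x\in\{0,1\}^d$, and the server estimates $\E x$ in squared Euclidean error. For a nonzero real vector $m\ge0$, put
\[W_m(\tau)=\sum_km_k\min(E_k,\tau),\qquad\Err(m)=\min_{\tau>0}\Bigl(\frac{s\tau}{W_m(\tau)}+\frac{ds^2}{W_m(\tau)^2}\Bigr).\]
When the histogram is known, one noisy sum with the usual weights $\min(E_k,\tau)$ \cite{CMC,CZ} and Laplace noise of scale $2s$ has mean squared error $O(\Err(m))$. After the weights are rounded, Lemma~\ref{lem:mod} implements it. Without the histogram, users do not know $\tau$.

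\begin{theorem}[The price for frequency estimation]\label{thm:freq}\leavevmode
\begin{itemize}
\item[(a)] Let $K\ge16$ and $\rho=\log K\log\log K$. For every menu, every $N$ and every $\delta>0$, a single symmetric $\delta$-private blanket protocol has squared error $O(\Err(m/\rho))$ with probability $0.9$, for all $m$ and $P$.
\item[(b)] Fix $C_0$ and let $K$ be large. Let $d=2$, $s=1$, $E_k=K^{2(k-K)}$, $\delta\le K^{-4K}$ and $N\ge K^{5K}$. If a symmetric $\delta$-private blanket protocol has squared error at most $C_0\Err(m/\rho)$ with probability $2/3$, for all $m$ and $P$, then $\rho=\Omega(\log K)$.
\end{itemize}
\end{theorem}

\subsection{A One-round Protocol}

We build dyadic counters \cite{DNPR} over the levels, and divide the budget among them at random, in the manner of precision sampling \cite{AKO}.

\begin{proof}[Proof of Theorem~\ref{thm:freq}(a)]
Round the levels down to powers of two and merge equal ones. This changes $\Err$ by a factor of at most $4$. Consider the dyadic intervals of level indices, which come in $H=\lceil\log_2K\rceil+1$ lengths. Public coins give independent uniform $U_1,\dots,U_H\in(0,1)$. Put $\alpha_\ell=\min(H,1/U_\ell)$ and $\beta_\ell=\alpha_\ell/\sum_l\alpha_l$. Since $\E\alpha_\ell=1+\log H$, we have $\sum_l\alpha_l=O(\rho)$ with probability $0.99$.

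Release the following vectors, with discrete Laplace noise in each coordinate:
\begin{itemize}
\item for each level $k$, the sum $\sum_{i:k_i=k}x_i$, with noise of scale $4s/E_k$;
\item for each dyadic interval $I$ of the $\ell$-th length, the sum $\sum_{i:k_i\in I}E_{k_i}x_i$, with noise of scale $4s/\beta_\ell$ on $E_1\mathbb Z$.
\end{itemize}
A user of level $k$ spends $E_k/2+\sum_\ell\beta_\ell E_k/2=E_k$. Lemma~\ref{lem:mod} implements this, with a modulus so large that wrap-around has probability below $0.01$.

Let $\tau$ attain $\Err(m/\rho)$, and put $W=W_{m/\rho}(\tau)$. Suppose first that the levels above $\tau$ contribute at least half of $W$. They then contain at least $W/(2\tau)$ users, and their sums carry total noise variance $O(s^2/\tau^2)$ per item. Their plain average has mean squared error $O(s\tau/W+ds^2/W^2)$.

Otherwise $W'=\sum_{E_k\le\tau}m_kE_k\ge\rho W/2$. Split these levels into dyadic intervals of distinct lengths, and let $p_\ell$ be their shares of $W'$. The intervals with $p_\ell\ge1/(10H)$ have total share at least $0.9$. So with probability at least $1-e^{-9}$ one of them has $U_\ell\le10p_\ell$, and hence $p_\ell\alpha_\ell\ge1/10$. The server outputs the noisy sum of that interval divided by $p_\ell W'$. Given such coins, the mean squared error is
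\[O\Bigl(\frac{s\tau}{p_\ell W'}+\frac{ds^2}{(\beta_\ell p_\ell W')^2}\Bigr)=O\Bigl(\frac{s\tau}W+\frac{ds^2}{W^2}\Bigr).\]
Markov's inequality finishes both cases.
\end{proof}

\subsection{A Logarithmic Lower Bound}

We use Hilbert's inequality: every finite matrix with entries $h_{jk}=1/(j-k+\frac12)$ has operator norm at most $\pi$. Its use against triangular patterns is classical \cite{KP}.

\begin{proof}[Proof of Theorem~\ref{thm:freq}(b)]
A record is a bit with some mean $p$. We may assume $1\le\rho\le\log K$. Constants may depend on $C_0$. For $j\in[K-1]$, let $H_j=\sum_{k\le j}h_{jk}\ge\log j$, and consider the histogram
\[m_k=\Bigl\lceil\frac{\rho\,h_{jk}}{H_jE_jE_k}\Bigr\rceil\quad(k\le j),\qquad m_k=\frac{K^2}{E_k^2}\quad(k>j).\]
It has at most $N$ users. Also $W_{m/\rho}(E_j)\ge1/E_j$, so $\Err(m/\rho)\le3E_j^2$.

Let $\varphi_j(p)$ be the probability that the estimate of $p$ exceeds $1/2$. It rises by at least $1/3$ between the points $1/2\pm2\sqrt{C_0}E_j$. So $\varphi_j'(p_j)=\Omega(1/E_j)$ at some $p_j=1/2+O(K^{-2})$. We have $\varphi'_j(p_j)=\sum_km_kI_{jk}$, where $I_{jk}$ is the effect on this probability of switching one user of level $k$ from $0$ to $1$.

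The term $m_kI_{jk}$ is the covariance of the event with the sum of the bits of level $k$, divided by $p_j(1-p_j)$. Hence it is $O(\sqrt{m_k})$. For $k>j$ this gives $|I_{jk}|=O(E_k/K)$, and these levels contribute only $O(1/(KE_j))$ to the derivative. The ceilings contribute at most $K\le1/(KE_j)$. It follows that
\begin{equation}\label{eq:row}
\sum_{k=1}^Kh_{jk}\,I_{jk}/E_k\ge\Omega(H_j/\rho)-O(\log K/K).
\end{equation}

Set aside one user of each level. Let $\sigma$ be the joint law of the public coins and of the union of the blanket with these $K$ users' messages, when their bits are uniform. Let $\sigma_k^0$ and $\sigma_k^1$ be this law given the bit of the user of level $k$, and put $g_k=(\sigma_k^1-\sigma_k^0)/\sigma$. None of these depend on $j$. By privacy, $|g_k|\le2E_k+r_k$ for a function $0\le r_k\le2$ with $\E_\sigma r_k\le2\delta$. So $\E_\sigma g_k^2=O(E_k^2+\delta)=O(E_k^2)$.

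Let $f_j\in[0,1]$ be the conditional probability of the event for histogram $j$, given the coins and this union, when all remaining bits have mean $p_j$. Then $\E_\sigma[f_jg_k]$ differs from $I_{jk}$ only in that $K-1$ bits have mean $1/2$ instead of $p_j$. For every value of the coins, $\|B*(R_k(1)-R_k(0))\|_1=O(E_k)$. So the difference is $O(E_k\cdot K|p_j-1/2|)=O(E_k/K)$. Summing \eqref{eq:row} over $j$ and applying Hilbert's inequality,
\[\Omega\Bigl(\frac{K\log K}\rho\Bigr)-O(\log K)\le\E_\sigma\sum_{j,k}h_{jk}f_j\frac{g_k}{E_k}\le\pi\sqrt K\Bigl(\sum_k\frac{\E_\sigma g_k^2}{E_k^2}\Bigr)^{1/2}=O(K).\]
Hence $\rho=\Omega(\log K)$.
\end{proof}

\section{Conclusion}\label{sec:con}

A round that only counts users reveals nothing about the data distribution, yet it can save a polynomial factor in the number of participants. When users choose between abstaining and level $\epsilon$, the largest possible saving is $(\epsilon n)^{1/2}$, up to lower-order factors. For frequency estimation with $K$ levels, the round is worth about $\log K$.

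Several questions remain. We prove that Theorem~\ref{thm:upper} is tight only for one positive level, and do not know whether the exponent of $n$ must grow with $K$. Theorem~\ref{thm:main} assumes $\delta\le n^{-4}$. A factor $\log\log K$ is left in Theorem~\ref{thm:freq}.

\medskip\noindent\textbf{Discussion on Practicality.} The phase task is high-dimensional and was built for the proof, and we have not optimized communication. The results show that no general method can remove the counting round from blanket protocols cheaply. For the frequency statistics that motivated the segmented model, it can be removed at a small cost in accuracy.

\end{document}
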